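\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\RSP}{R_{\mathrm{SP}}}
\newcommand{\E}{\ve{E}}
\newcommand{\X}{\ve{X}}
\newcommand{\g}{\ve{g}}
\newcommand{\w}{\ve{w}}

\title{Bounds and Generic Thresholds for List Decoding of $\Fqm$-Linear Sum-Rank-Metric Codes with Growing Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

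\begin{document}
\maketitle

\begin{abstract}
We determine the rate up to which random $\Fqm$-linear sum-rank-metric codes are list decodable. Here $q$ is fixed, the block size $\eta$ and the extension degree $m=\xi\eta$ grow proportionally, and the number of blocks is arbitrary. At any fixed gap below this threshold the lists have bounded size, and at any fixed gap above it they are exponential in $m$. The threshold equals the sphere-packing bound at all radii if and only if $\xi\geq2$. For $1<\xi<2$, it depends on the number of blocks. We also prove that every $\Fqm$-linear code whose rate exceeds $\max\{1-2\rho/\xi,0\}$ by a constant has a list of size exponential in $m$ at relative radius $\rho$. The two results give the exact list-decoding capacity of $\Fqm$-linear codes in the rank metric for every $\xi$, and in the sum-rank metric for $\xi\leq1$ and for $\xi\geq2$.
\end{abstract}

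\section{Introduction}

The sum-rank weight of a vector in $\Fqm^n$ is obtained by cutting it into $\ell$ blocks of length $\eta$ and adding the ranks of the blocks over $\Fq$. The metric arises in multi-shot network coding \cite{nobrega}. Its best-known codes, the Gabidulin and linearized Reed--Solomon (LRS) codes \cite{martinez}, are linear over $\Fqm$.

Sphere-packing (SP) and Gilbert--Varshamov (GV) bounds for this metric were given in \cite{byrne}. Ott, Puchinger, and Bossert \cite{ott} found their limits for growing block size, $m=\xi\eta\to\infty$. Both limits are values of the function
\begin{equation}\label{eq:RSP}
\RSP(\rho)\coloneqq(1-\rho)(1-\rho/\xi),
\end{equation}
taken at half the relative distance and at the relative distance, respectively. They also proved that random $\Fqm$-linear codes almost attain the GV bound. In the Hamming metric over a fixed field, random linear codes do more: they attain the SP bound if a ball may contain a bounded number of codewords instead of one. We ask whether the SP bound of \cite{ott} is generic in this sense, and how the answer depends on the shape $\xi$ and the number $\ell$ of the blocks.

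For codes that are only linear over $\Fq$, the rate $\RSP(\rho)$ can be approached with bounded lists at radius $\rho n$. See \cite{ding,gr} for $\ell=1$ and \cite{liu} for the sum-rank metric. These proofs do not extend to linearity over $\Fqm$. Guruswami and Resch \cite{gr} asked whether random $\Fqm$-linear rank-metric codes are list decodable, and whether any such code is list decodable beyond half its distance. Random Gabidulin codes are now known to reach the relative radius $1-R-\epsilon$ at rate $R$ \cite{gxyz}, already for $m=O(n/\epsilon^2)$ \cite{yuanzhu}. In these results $\xi$ grows as $\epsilon$ shrinks, so they do not determine the threshold for a given $\xi$.

On the negative side, Gabidulin codes with $m=n$ have exponential lists beyond the Johnson radius \cite{wz}. For special parameters, this happens directly beyond half the distance \cite{rwz}. Both results were extended to large classes of LRS codes in \cite{pr}. The proofs rely on the description of these codes by skew polynomials.

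In this paper, we show that linearity over $\Fqm$ is by itself an obstruction. For fixed $q$ and proportionally growing $m$ and $\eta$, every $\Fqm$-linear code whose rate exceeds
\begin{equation}\label{eq:R1}
R_1(\rho)\coloneqq\min\big\{\RSP(\rho),\,\max\{1-2\rho/\xi,\,0\}\big\}
\end{equation}
by a constant has $q^{\Omega(m)}$ codewords in some ball of radius $\rho n$ (Theorem~\ref{thm:asy}). For square blocks, this means that no such code, and in particular no Gabidulin or LRS code, has lists of size $q^{o(m)}$ at a fixed relative radius above $(1-R)/2$.

In the same setting, we then determine the exact threshold $R_\ell(\rho)$ of random $\Fqm$-linear codes for every $\ell$ (Theorems~\ref{thm:above} and~\ref{thm:below}). For one block it is \eqref{eq:R1}, which is therefore the list-decoding capacity of $\Fqm$-linear rank-metric codes. For $\ell\to\infty$, it is the lower convex envelope of \eqref{eq:R1}.

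The results are combinatorial, and our constant list size is far larger than those in \cite{gr,gxyz,yuanzhu}. For $\ell>1$ and $1<\xi<2$, there is an interval of radii on which we do not decide whether special codes can outperform random ones (Remark~\ref{rem:gap}).

\section{Preliminaries}

We follow the notation of \cite{ott}. Let $n=\ell\eta$, $\mu\coloneqq\min\{m,\eta\}$, and $\xi\coloneqq m/\eta$. The rank $\rk(\ve x)$ of $\ve x\in\Fqm^\eta$ is the $\Fq$-dimension of the span of its entries. It equals the dimension of the \emph{support}
\[
\supp(\ve x)\coloneqq\{\Tr(\beta\ve x)\mid\beta\in\Fqm\}\subseteq\Fq^\eta,
\]
where the trace to $\Fq$ is applied entrywise. For a subspace $W\subseteq\Fq^\eta$, we have
\begin{equation}\label{eq:supp}
\supp(\ve x)\subseteq W\iff\ve x\w^\top=0\quad\forall\,\w\in W^\perp.
\end{equation}
The weight of $\ve x=[\ve x_1|\dots|\ve x_\ell]\in\Fqm^n$ is $\wt(\ve x)\coloneqq\sum_i\rk(\ve x_i)$, and $\Vol(\tau)$ is the number of vectors of weight at most $\tau$.

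\begin{definition}
A \emph{linear code} is an $\Fqm$-subspace $\Code\subseteq\Fqm^n$ of dimension $k\geq1$. Its rate is $R\coloneqq k/n$, and its \emph{list size} at radius $\tau$ is
\[
\List(\Code,\tau)\coloneqq\max_{\ve y\in\Fqm^n}|\{\ve c\in\Code\mid\wt(\ve c-\ve y)\leq\tau\}|.
\]
\end{definition}

A \emph{random linear code} is drawn uniformly from the linear codes of dimension $k$. It contains $t$ given linearly independent vectors with probability
\begin{equation}\label{eq:prob}
\prod_{i=0}^{t-1}\frac{q^{mk}-q^{mi}}{q^{mn}-q^{mi}}\leq q^{-tm(n-k)}.
\end{equation}

Let $\gamma_q\coloneqq\prod_{i\geq1}(1-q^{-i})^{-1}<4$. The space $\Fq^\eta$ has at most $\gamma_qq^{x(\eta-x)}$ subspaces of dimension $x$ \cite{kk}. By this bound and \cite[Lemma~1]{ott}, the number $\mathrm{NM}(r)$ of vectors of rank $r\leq\mu$ in $\Fqm^\eta$ satisfies
\begin{equation}\label{eq:NM}
\gamma_q^{-1}q^{r(m+\eta-r)}\leq\mathrm{NM}(r)\leq\gamma_qq^{r(m+\eta-r)}.
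\end{equation}

All asymptotic statements refer to the following setting. We fix $q$, a constant $b\geq1$, and a gap $\kappa\in(0,1]$. We let $\eta\to\infty$ subject to
\[
1/b\leq\xi\leq b,\qquad\ell\geq1,\qquad0\leq\rho\leq\min\{1,\xi\}.
\]
The terms $o(\cdot)$ and $\Omega(\cdot)$, and the meaning of ``large $\eta$'', may depend on $q,b,\kappa$. They are uniform in $m,\ell,k,\rho$. In particular, $\ell$ may be constant or grow at any speed.

On $[0,\min\{1,\xi\}]$, the functions $\RSP$ and $R_1$ are non-increasing and $2b$-Lipschitz, and $\RSP$ is convex. For integers $0\leq r\leq\mu$, we have $r(m+\eta-r)=m\eta(1-\RSP(r/\eta))$, and we set
\begin{align}
\psi(r)&\coloneqq\max\big\{r(m+\eta-r),\,\min\{2r,m\}\,\eta\big\}\notag\\
&=m\eta\big(1-R_1(r/\eta)\big).\label{eq:psi}
\end{align}

\section{Bounds on the List Size}

The bounds in this section hold for every linear code. We first recall the SP bound for lists, then derive a bound that uses linearity, and finally combine the two.

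\subsection{Sphere-Packing Bound}

The following averaging argument is standard, cf.\ \cite{ding,liu}.

\begin{theorem}\label{thm:sp}
Every linear code of rate $R$ satisfies $\List(\Code,\rho n)\geq q^{(R-\RSP(\rho)-o(1))mn}$.
\end{theorem}
\begin{IEEEproof}
A ball with a uniformly random center contains $\Vol(\rho n)q^{-m(n-k)}$ codewords on average. The claim follows from $\Vol(\rho n)\geq\mathrm{NM}(\lfloor\rho\eta\rfloor)^\ell$ and \eqref{eq:NM}.
\end{IEEEproof}

\subsection{A Bound for Linear Codes}

Large lists have been built from intermediate fields in \cite{rwz,pr}, and for list recovery in \cite{glm}. We use spaces of polynomials instead. They are almost closed under multiplication by polynomials of small degree, and they exist for every $m$. Fix $\zeta$ with $\Fqm=\Fq(\zeta)$ and put
\[
V_r\coloneqq\langle1,\zeta,\dots,\zeta^{r-1}\rangle_{\Fq},\qquad\theta\coloneqq\zeta^{\lceil m/2\rceil}.
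\]
Since $1,\zeta,\dots,\zeta^{m-1}$ is a basis of $\Fqm$, we have
\begin{equation}\label{eq:dimV}
\dim_{\Fq}(V_r+\theta V_r)=\min\{2r,m\}.
\end{equation}

\begin{lemma}\label{lem:line}
Let $0\leq a<m/2$ and $r_1,\dots,r_\ell\geq0$ be integers, and let $T\subseteq\{1,\dots,\ell\}$. Suppose that a linear code $\Code$ contains a word $\ve c\neq\ve0$ with $\ve c_i\in(V_{r_i}+\theta V_{r_i})^\eta$ for $i\in T$ and $\rk(\ve c_i)\leq r_i$ for $i\notin T$. Then
\[
\List\big(\Code,\,a|T|+\textstyle\sum_ir_i\big)\geq q^{2a+1}.
\]
\end{lemma}
\begin{IEEEproof}
Let $A_a$ be the number of coprime pairs $(f_1,f_2)$ of polynomials over $\Fq$ of degree at most $a$, counted up to a common factor in $\Fq^*$. Sorting all non-zero pairs by their monic greatest common divisor gives
\[
\sum_{j=0}^aq^jA_{a-j}=\frac{q^{2a+2}-1}{q-1},
\]
and hence $A_a=q^{2a+1}+1$. For two different pairs, $f_1f_2'-f_1'f_2$ is a non-zero polynomial of degree less than $m$. The projective points $(f_1(\zeta):f_2(\zeta))$ are thus distinct. At most one of them has $f_2(\zeta)=\theta f_1(\zeta)$. The others give at least $q^{2a+1}$ distinct scalars
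\[
\lambda=\frac{f_1(\zeta)}{f_2(\zeta)-\theta f_1(\zeta)}.
\]

For $i\in T$, write $\ve c_i=\ve u_i+\theta\ve y_i$ with $\ve u_i,\ve y_i\in V_{r_i}^\eta$. Then
\[
\ve y_i+\lambda\ve c_i=\frac{f_1(\zeta)\ve u_i+f_2(\zeta)\ve y_i}{f_2(\zeta)-\theta f_1(\zeta)}.
\]
The numerator has entries in $V_{r_i+a}$, so this vector has rank at most $r_i+a$. For $i\notin T$, put $\ve y_i\coloneqq\ve0$, so that $\rk(\ve y_i+\lambda\ve c_i)\leq r_i$. Hence all codewords $-\lambda\ve c$ are within the stated distance of $\ve y$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
Let $\Code$ be a linear code of rate $R$, and let $v\coloneqq\lfloor m(1-R)/2\rfloor+1$. For every integer $0\leq a<m/2$, we have
\[
\List\big(\Code,\ell(v+a)\big)\geq q^{2a+1}.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:dimV}, the $\Fq$-dimension of $(V_v+\theta V_v)^n$ exceeds $m(n-k)$. This space therefore contains a non-zero codeword. Apply Lemma~\ref{lem:line} with $T=\{1,\dots,\ell\}$ and $r_i=v$.
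\end{IEEEproof}

For example, every Gabidulin code with $m=n$ and distance $d$ has $q^{2a+1}$ codewords in a ball of radius $\lfloor\frac{d-1}{2}\rfloor+1+a$, for every $0\leq a<m/2$.

\subsection{Asymptotic Bound}

\begin{theorem}\label{thm:asy}
For large $\eta$, every linear code of rate $R\geq R_1(\rho)+\kappa$ satisfies $\List(\Code,\rho n)\geq q^{\kappa m-3}$.
\end{theorem}
\begin{IEEEproof}
If $R_1(\rho)=\RSP(\rho)$, this follows from Theorem~\ref{thm:sp}. Otherwise $R\geq1-2\rho/\xi+\kappa$, that is, $\rho\eta\geq m(1-R)/2+\kappa m/2$. We apply Theorem~\ref{thm:all} with $a=\lfloor\kappa m/2\rfloor-1$. Then $v+a\leq\rho\eta$ and $2a+1\geq\kappa m-3$.
\end{IEEEproof}

\section{Genericity Results}

We now turn to random linear codes. We define their threshold, show that the lists are large above it, and then show that they are bounded below it. The last step is the main part of the proof.

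\subsection{The Threshold}

Lemma~\ref{lem:line} allows different radii in different blocks. This suggests the following definition, which agrees with \eqref{eq:R1} for $\ell=1$.

\begin{definition}
With $\rho_1,\dots,\rho_\ell$ ranging over $[0,\min\{1,\xi\}]$, let
\[
R_\ell(\rho)\coloneqq\min\Big\{\frac1\ell\sum_{i=1}^\ell R_1(\rho_i)\;\Big|\;\frac1\ell\sum_{i=1}^\ell\rho_i\leq\rho\Big\}.
\]
\end{definition}

Clearly $R_\ell\leq R_1\leq\RSP$.

\begin{lemma}\label{lem:shape}
The following holds for every $\ell$.
\begin{itemize}
\item[(i)] If $\xi\leq1$, then $R_\ell(\rho)=R_1(\rho)=\max\{1-2\rho/\xi,0\}$.
\item[(ii)] If $\xi\geq2$, then $R_\ell(\rho)=R_1(\rho)=\RSP(\rho)$.
\item[(iii)] If $1<\xi<2$, put $\sigma\coloneqq\sqrt{\xi(2-\xi)}$, $\rho_0\coloneqq(\xi-\sigma)/2$, and
\[
R_\infty(\rho)\coloneqq\begin{cases}
\RSP(\rho),&\rho\leq\rho_0,\\
\frac{1+\sigma}{2}\big(1-\frac{2\rho}{\xi}\big),&\rho_0\leq\rho\leq\xi/2,\\
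0,&\rho\geq\xi/2.
\end{cases}
\]
Then $R_\infty\leq R_\ell\leq R_\infty+1/\ell$. Outside the interval $(\rho_0,\xi/2)$ we have $R_\infty=R_\ell=R_1$, and inside it $R_\infty<R_1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $\RSP(\rho)-(1-2\rho/\xi)=\rho(\rho+1-\xi)/\xi$. This gives the formulas for $R_1$ in (i) and (ii). Both are convex, so $R_\ell=R_1$ by Jensen's inequality.

In (iii), the middle piece equals $\RSP(\rho)-(\rho-\rho_0)^2/\xi$, so it is the tangent to $\RSP$ at $\rho_0$. Hence $R_\infty$ is convex, non-increasing, and at most $\RSP$. On $[0,\xi/2]$, it lies below its chord $1-2\rho/\xi$. Thus $R_\infty\leq R_1$. Since $\sigma<1$, equality holds exactly outside $(\rho_0,\xi/2)$. Jensen's inequality gives $R_\infty\leq R_\ell$. Finally, let $\rho=(1-\phi)\rho_0+\phi\xi/2$ with $0<\phi<1$. Taking $\rho_i=\xi/2$ in $\lfloor\phi\ell\rfloor$ blocks and $\rho_i=\rho_0$ in the others gives $R_\ell(\rho)\leq R_\infty(\rho)+1/\ell$.
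\end{IEEEproof}

\subsection{Random Linear Codes Have Large Lists above the Threshold}

\begin{theorem}\label{thm:above}
A random linear code of rate $R\geq R_\ell(\rho)+\kappa$ satisfies $\List(\Code,\rho n)\geq q^{\Omega(m)}$ with probability at least $1-q^{-\Omega(mn)}$.
\end{theorem}
\begin{IEEEproof}
Let $\rho_1,\dots,\rho_\ell$ attain $R_\ell(\rho)$. Put $a\coloneqq\lfloor\kappa\eta/(8b)\rfloor<m/2$ and $r_i\coloneqq\max\{\lfloor\rho_i\eta\rfloor-a,0\}$. Then $0\leq\rho_i-r_i/\eta\leq(a+1)/\eta$. By \eqref{eq:psi} and the Lipschitz bound,
\[
\textstyle\sum_i\psi(r_i)\geq m(n-k)+\big(\tfrac34\kappa-o(1)\big)mn.
\]
Let $T$ be the set of indices with $\psi(r_i)>r_i(m+\eta-r_i)$. These indices have $r_i>0$, so $a|T|+\sum_ir_i\leq\rho n$.

By \eqref{eq:NM} and \eqref{eq:dimV}, at least $\gamma_q^{-\ell}q^{\sum_i\psi(r_i)}$ vectors satisfy the block conditions of Lemma~\ref{lem:line}. Consider the one-dimensional $\Fqm$-subspaces spanned by the non-zero ones, and let $Y$ be the number of these subspaces that lie in $\Code$. Each subspace has $q^m$ elements and lies in $\Code$ with probability at least $\frac12q^{-m(n-k)}$. Hence $\mathbb{E}[Y]\geq q^{(3\kappa/4-o(1))mn}$. The second factor of the product in \eqref{eq:prob} is at most the first, so the events for two distinct subspaces have non-positive covariance. Chebyshev's inequality gives $P(Y=0)\leq1/\mathbb{E}[Y]$. If $Y>0$, then Lemma~\ref{lem:line} yields $\List(\Code,\rho n)\geq q^{2a+1}$.
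\end{IEEEproof}

\subsection{Random Linear Codes Have Bounded Lists below the Threshold}

We start with the argument of Zyablov and Pinsker \cite{zp}, which bounds the dimension of a list.

\begin{lemma}\label{lem:zp}
Let $\Code$ be a random linear code of rate $R\leq\RSP(\rho)-\kappa$, and let $t_0\coloneqq\lceil2/\kappa\rceil$. With probability at least $1-q^{-\Omega(mn)}$, the codewords in each ball of radius $\rho n$ lie in an affine $\Fqm$-subspace of $\Code$ of dimension less than $t_0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:NM} and the convexity of $\RSP$, we have
\[
\Vol(\rho n)\leq\big((\eta+1)\gamma_q\big)^\ell q^{mn(1-\RSP(\rho))}.
\]
If the claim fails, there are $\ve e_0,\dots,\ve e_{t_0}$ of weight at most $\rho n$ such that the differences $\ve e_j-\ve e_0$, $j\geq1$, are linearly independent codewords. There are at most $q^{mn}\Vol(\rho n)^{t_0}$ such tuples to consider. By \eqref{eq:prob}, the probability of failure is at most $q^{mn(1-t_0\kappa+o(1))}$.
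\end{IEEEproof}

This bounds the list size only by $q^{2m/\kappa}$, and Theorem~\ref{thm:above} shows that a bound of this form is the truth for rates between $R_\ell(\rho)+\kappa$ and $\RSP(\rho)-\kappa$. Below $R_\ell(\rho)$, we have to exclude affine subspaces of small dimension with many points in one ball. We count such subspaces block by block, first choosing the supports of the error vectors and then solving a linear system.

For $\Fq$-subspaces $P,M\subseteq\Fqm$, let $PM$ be the span of all products of an element of $P$ with an element of $M$. Fix $\epsilon\in(0,1]$. The next lemma is the usual construction of F\o lner sets from polynomial growth.

\begin{lemma}\label{lem:folner}
Let $P\subseteq\Fqm$ be an $\Fq$-subspace with $1\in P$ and $\dim P\leq D$. Put $P^{(0)}\coloneqq\Fq$ and $P^{(j+1)}\coloneqq PP^{(j)}$. Let $M(P)$ be the first space $M$ in this sequence with
\[
\dim PM\leq(1+\epsilon)\dim M.
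\]
Then $\dim M(P)\leq p(D,\epsilon)$ for a constant $p(D,\epsilon)$ that does not depend on $m$.
\end{lemma}
\begin{IEEEproof}
Counting monomials gives $\dim P^{(j)}\leq(j+1)^D$. Choose $j_0\geq1$ with $(1+\epsilon)^{j_0}\geq(j_0+1)^D$. The dimension cannot grow by a factor greater than $1+\epsilon$ in each of the first $j_0$ steps. So $p(D,\epsilon)\coloneqq(j_0+1)^D$ works.
\end{IEEEproof}

Given row vectors $\g_1,\g_2,\ldots\in\Fqm^s$ and an index set $I$, let $P_I$ be the $\Fq$-span of $1$ and all entries of the $\g_j$ with $j\in I$. Put $M_I\coloneqq M(P_I)$.

\begin{definition}
A sequence $\g_1,\dots,\g_N\in\Fqm^s$ is \emph{$\epsilon$-free} if $\g_j\ve u^\top\neq0$ for every $j$, every $I\subseteq\{1,\dots,j-1\}$, and every non-zero vector $\ve u$ with $s$ entries from $M_I$.
\end{definition}

Subsequences of $\epsilon$-free sequences are $\epsilon$-free. In the next three lemmas, $s\geq2$ is fixed and
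\[
K\coloneqq2^{\lceil(s+1)/\epsilon\rceil}.
\]

A matrix $\E$ satisfies the conditions $\supp(\g_j\E)\subseteq W_j$ if all its rows are supported in $\bigcap_jW_j$. We show that, for an $\epsilon$-free sequence and a suitable set of indices, these matrices account for almost the whole dimension of the solution space. As in Siegel's lemma, the proof counts solutions with entries in a small set.

\begin{lemma}\label{lem:solutions}
Let $\g_1,\dots,\g_K\in\Fqm^s$ be $\epsilon$-free, and let $W_1,\dots,W_K$ be subspaces of $\Fq^\eta$. For a non-empty index set $I$, put $W_I\coloneqq\bigcap_{j\in I}W_j$ and
\[
Z_I\coloneqq\{\E\in\Fqm^{s\times\eta}\mid\supp(\g_j\E)\subseteq W_j\ \ \forall j\in I\}.
\]
Then there is a non-empty $J\subseteq\{1,\dots,K\}$ with
\[
\dim_{\Fqm}Z_J\leq s\dim_{\Fq}W_J+3\epsilon s\eta.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Phi(I)\coloneqq\dim Z_I+\dim W_I\in[0,(s+1)\eta]$. Start with the interval $\{1,\dots,K\}$, and pass to one of its two halves as long as this increases $\Phi$ by more than $\epsilon\eta$. This cannot happen $\log_2K$ times. We therefore stop at an interval $J$ with left half $I$ and right half $I'$. Neither summand of $\Phi$ decreases when the index set shrinks, so
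\begin{equation}\label{eq:stable}
\begin{aligned}
\dim Z_I&\leq\dim Z_J+\epsilon\eta,\\
\dim W_{I'}&\leq\dim W_J+\epsilon\eta.
\end{aligned}
\end{equation}
Put $z\coloneqq\dim Z_I$, $M\coloneqq M_I$, and $\nu\coloneqq\dim M\geq1$. We estimate the $\Fq$-dimension of $\Lambda\coloneqq Z_J\cap M^{s\times\eta}$ in two ways.

By \eqref{eq:supp}, the support conditions are given by the linear forms $\E\mapsto\g_j\E\w^\top$ with $\w\in W_j^\perp$. The space $Z_I$ is the common kernel of $s\eta-z$ such forms with $j\in I$. By \eqref{eq:stable}, at most $\epsilon\eta$ further forms with $j\in I'$ cut out $Z_J$. If $\E\in M^{s\times\eta}$, then $\E\w^\top$ has entries in $M$. On $M^{s\times\eta}$, a form of the first kind thus takes values in $P_IM$, which has dimension at most $(1+\epsilon)\nu$. A form of the second kind takes values in a space of dimension at most $s\nu$. Hence
\begin{align*}
\dim_{\Fq}\Lambda&\geq s\eta\nu-(s\eta-z)(1+\epsilon)\nu-\epsilon\eta s\nu\\
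&\geq(z-2\epsilon s\eta)\nu.
\end{align*}

Now let $\E\in\Lambda$, $j\in I'$, and $\w\in W_j^\perp$. Then $\g_j\E\w^\top=0$, and all indices in $I$ precede $j$. Since the sequence is $\epsilon$-free, we get $\E\w^\top=\ve0$. So every row of $\E$ is orthogonal to $\sum_{j\in I'}W_j^\perp=W_{I'}^\perp$. When such a row is expanded in a basis of $M$, its $\nu$ coefficient vectors lie in $W_{I'}$. Hence $\dim_{\Fq}\Lambda\leq s\nu\dim W_{I'}$.

Together, the two estimates give $z\leq s\dim W_{I'}+2\epsilon s\eta$. The claim follows from $\dim Z_J\leq z$ and \eqref{eq:stable}.
\end{IEEEproof}

Next we count the possible supports. Choosing them separately would put a factor $K$ in the main term of the exponent. The following lemma replaces it by $(1+\epsilon)s$.

\begin{lemma}\label{lem:supports}
Fix vectors $\g_j\in\Fqm^s$, $j\in J$, with $|J|\leq K$, and integers $v,\eta'\geq0$. Let $\E$ range over the matrices in $\Fqm^{s\times\eta'}$ with $\rk(\g_j\E)\leq v$ for all $j\in J$. Then the tuple $(\supp(\g_j\E))_{j\in J}$ takes at most
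\[
2q^{(1+\epsilon)s\eta'(v+C)}
\]
values, where $C\coloneqq p(Ks+1,\epsilon)+\log_q(2K)$.
\end{lemma}
\begin{IEEEproof}
Choose one matrix $\E$ for each tuple. Put $M\coloneqq M_J$, $\nu\coloneqq\dim M$, and $h\coloneqq\lceil(v+\log_q(2K))/\nu\rceil$, so that $h\nu\leq v+C$. Draw $\beta_1,\dots,\beta_h\in\Fqm$ independently and uniformly, and let $B\coloneqq\sum_i\beta_iM$. We claim that each chosen $\E$ satisfies
\begin{equation}\label{eq:B}
\supp(\g_j\E)=\{\Tr(\beta\g_j\E)\mid\beta\in B\}\quad\forall j\in J
\end{equation}
with probability at least $1/2$.

If \eqref{eq:B} fails for $j$, some $\w\in\Fq^{\eta'}$ is orthogonal to the right-hand side but not to the left-hand side. Then $\omega\coloneqq\g_j\E\w^\top$ is a non-zero element of the span of the entries of $\g_j\E$, and $\Tr(\beta_i\omega M)=\{0\}$ for all $i$. For a fixed $\omega\neq0$, the latter event has probability $q^{-h\nu}$. There are at most $Kq^v$ candidates for $\omega$, and $Kq^{v-h\nu}\leq1/2$. This proves the claim.

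We can thus fix $B$ such that \eqref{eq:B} holds for at least half of the chosen matrices. For $\beta\in B$, the entries of $\beta\g_j$ lie in $P_JB$. The tuple of such a matrix is therefore determined by the $\Fq$-linear map
\[
P_JB\to\Fq^{s\times\eta'},\quad\beta\mapsto\Tr(\beta\E).
\]
Since $\dim P_JB\leq h\dim P_JM\leq(1+\epsilon)(v+C)$, there are at most $q^{(1+\epsilon)s\eta'(v+C)}$ such maps.
\end{IEEEproof}

We combine the two lemmas. The resulting bound matches the two types of blocks in Lemma~\ref{lem:line}.

\begin{lemma}\label{lem:block}
Let $s=t+1$, let $\g_1,\dots,\g_K\in\Fqm^s$ be $\epsilon$-free, and let $0\leq r\leq\mu$. Consider the matrices $\X\in\Fqm^{t\times\eta}$ that can be extended by a first row to a matrix $\E\in\Fqm^{s\times\eta}$ with $\rk(\g_j\E)\leq r$ for all $j$. If $\eta$ is large in terms of $q,b,t,\epsilon$, their number is at most
\[
q^{t(\psi(r)+9b\epsilon m\eta)}.
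\]
\end{lemma}
\begin{IEEEproof}
Given $\X$, choose $\E$ and put $W_j\coloneqq\supp(\g_j\E)$. Take $J$ from Lemma~\ref{lem:solutions}, and let $x\coloneqq\dim W_J\leq r$. There are at most $2^K(\eta+1)$ pairs $(J,x)$. We fix one and count in three steps.

First, there are at most $\gamma_qq^{x(\eta-x)}$ choices for $W_J$.

Second, given $W_J$, fix $\ve A\in\Fq^{\eta\times(\eta-x)}$ with left kernel $W_J$. For $j\in J$, the space $W_j\ve A=\supp(\g_j\E\ve A)$ has dimension at most $r-x$ and determines $W_j$. By Lemma~\ref{lem:supports}, there are at most $2q^{(1+\epsilon)s(\eta-x)(r-x+C)}$ choices for $(W_j)_{j\in J}$.

Third, these spaces determine $Z_J$, and $\X$ lies in the image of $Z_J$ under deletion of the first row. Every matrix whose first row is supported in $W_J$ and whose other rows vanish belongs to $Z_J$. The kernel of the deletion thus has dimension at least $x$. By Lemma~\ref{lem:solutions}, the image has dimension at most $tx+3\epsilon s\eta$. This leaves at most $q^{m(tx+3\epsilon s\eta)}$ choices for $\X$.

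The sum of the three exponents is at most
\begin{multline*}
x(\eta-x)+s(r-x)(\eta-x)+txm\\
+\epsilon s(\eta^2+3m\eta)+O(\eta).
\end{multline*}
Since $t\geq1$, $s\leq2t$, and $\eta\leq bm$, this is at most $tf(x)+8bt\epsilon m\eta+O(\eta)$, where
\[
f(x)\coloneqq x(m+\eta-x)+2(r-x)(\eta-x).
\]
The coefficient of $x^2$ in $f$ is $1$, so $f$ is convex and
\[
f(x)\leq\max\{f(0),f(r)\}=\max\{2r\eta,\,r(m+\eta-r)\}.
\]
If $2r\leq m$, this maximum is $\psi(r)$. The term $O(\eta)$ and the choice of $(J,x)$ are then absorbed by $bt\epsilon m\eta$ for large $\eta$. If $2r>m$, then $\psi(r)=m\eta$ and the claim is trivial.
\end{IEEEproof}

\begin{theorem}\label{thm:below}
There is a constant $L=L(q,b,\kappa)$ such that a random linear code of rate $R\leq R_\ell(\rho)-\kappa$ satisfies $\List(\Code,\rho n)\leq L$ with probability at least $1-q^{-\Omega(mn)}$.
\end{theorem}
\begin{IEEEproof}
Put $\epsilon\coloneqq\kappa/(22b)$ and $t_0\coloneqq\lceil2/\kappa\rceil$. For $1\leq t\leq t_0$, let $s=t+1$, let $K$ be as above, and put $N\coloneqq K+\lceil K/\epsilon\rceil$. Call $\X\in\Fqm^{t\times n}$ \emph{bad} if it can be extended by a first row to a matrix $\E\in\Fqm^{s\times n}$ such that
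\[
\wt(\g_j\E)\leq\rho n,\quad j=1,\dots,N,
\]
for some $\epsilon$-free sequence $\g_1,\dots,\g_N\in\Fqm^s$.

\emph{Step 1: Counting bad matrices.} Write $\E=[\E_1|\dots|\E_\ell]$. For each block $i$, let $r_i$ be the $K$-th smallest of the $N$ numbers $\rk(\g_j\E_i)$, and select $K$ indices $j$ with $\rk(\g_j\E_i)\leq r_i$. At least $N-K$ of the numbers are $r_i$ or larger. Summing over the blocks gives
\[
\textstyle\sum_ir_i\leq\frac{N}{N-K}\rho n\leq(1+\epsilon)\rho n.
\]
The values $\rho_i\coloneqq r_i/((1+\epsilon)\eta)$ are thus admissible in the definition of $R_\ell(\rho)$, and $0\leq r_i/\eta-\rho_i\leq\epsilon$. By \eqref{eq:psi} and the Lipschitz bound,
\begin{align*}
\textstyle\sum_i\psi(r_i)&\leq mn\big(1-R_\ell(\rho)+2b\epsilon\big)\\
&\leq m(n-k)-(\kappa-2b\epsilon)mn.
\end{align*}
The sequence, the selected indices, and the $r_i$ can be chosen in at most
\[
q^{msN}\big(2^N(\eta+1)\big)^\ell=q^{o(mn)}
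\]
ways. For each choice, Lemma~\ref{lem:block} applies to every block with its selected subsequence. Since $11b\epsilon=\kappa/2$, the number of bad matrices is at most
\[
q^{tm(n-k)-t\kappa mn/2+o(mn)}.
\]
We use \eqref{eq:prob} and a union bound over these matrices and over $t\leq t_0$. With probability at least $1-q^{-\Omega(mn)}$, no bad matrix has linearly independent codewords as its rows. From now on, we assume this and the conclusion of Lemma~\ref{lem:zp}.

\emph{Step 2: Bounding the lists.} Fix a center $\ve y$. Put $L_0\coloneqq1$ and $L_t\coloneqq H_tL_{t-1}$, where
\[
H_t\coloneqq2^Nq^{s\,p(Ns+1,\epsilon)}
\]
with the values of $s$ and $N$ that belong to $t$. We show by induction on $t\leq t_0$ that every $t$-dimensional affine subspace of $\Code$ has at most $L_t$ points within distance $\rho n$ of $\ve y$. This is clear for $t=0$.

For $t\geq1$, write the subspace as $\{\ve c+\ve\alpha\X\mid\ve\alpha\in\Fqm^t\}$, where the rows of $\X$ are linearly independent codewords. Extend $\X$ by the first row $\ve c-\ve y$ to a matrix $\E$. The points in question correspond to the set
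\[
S\coloneqq\{\ve\alpha\in\Fqm^t\mid\wt((1,\ve\alpha)\E)\leq\rho n\}.
\]
Suppose that $|S|>L_t$. We choose an $\epsilon$-free sequence $\g_j=(1,\ve\alpha_j)$ with $\ve\alpha_j\in S$, one term at a time. At step $j\leq N$, the definition forbids the solutions of at most $H_t$ equations $(1,\ve\alpha)\ve u^\top=0$ with $\ve u\neq\ve0$, by Lemma~\ref{lem:folner}. Each equation defines an affine hyperplane of $\Fqm^t$ or the empty set. By induction, it excludes at most $L_{t-1}$ elements of $S$. So some element of $S$ is always available, and we reach length $N$. Then $\X$ is bad, a contradiction.

By Lemma~\ref{lem:zp}, the theorem holds with $L\coloneqq L_{t_0}$.
\end{IEEEproof}

Wherever $R_\ell=R_1$, Theorems~\ref{thm:asy} and~\ref{thm:below} show that random codes are asymptotically optimal among all linear codes. With Lemma~\ref{lem:shape}, this gives the following.

\begin{corollary}[Capacity of Linear Codes]\label{cor:capacity}
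Suppose that $\ell=1$, or $\xi\leq1$, or $\xi\geq2$, or that $1<\xi<2$ and $\rho\notin(\rho_0,\xi/2)$. Then, for large $\eta$, almost all linear codes of rate at most $R_1(\rho)-\kappa$ have list size at most $L(q,b,\kappa)$ at radius $\rho n$, and all linear codes of rate at least $R_1(\rho)+\kappa$ have list size at least $q^{\kappa m-3}$.
\end{corollary}

\begin{remark}\label{rem:gap}
In the remaining range, we only know that the best linear codes have a threshold between $R_\ell(\rho)$ and $R_1(\rho)$. For $\ell\to\infty$, improving on random codes requires codes beyond the GV bound. Indeed, fix $\xi\in(1,2)$ and $\rho=(1-\phi)\rho_0+\phi\xi/2$ with $0<\phi<1$. Suppose that $\List(\Code,\rho n)<q^{2a+1}$ for some $a=o(m)$. Apply Lemma~\ref{lem:line} with any set $T$ of $\lfloor\phi\ell\rfloor$ blocks and $r_i=\lceil m/2\rceil$ on $T$. By \eqref{eq:dimV}, this imposes no condition on these blocks. Deleting them therefore leaves a code of rate $R/(1-\phi)-o(1)$ and relative distance at least $\rho_0-o(1)$. Since $R_\infty(\rho)=(1-\phi)\RSP(\rho_0)$, this code exceeds the asymptotic GV bound of \cite{ott} if $R\geq R_\infty(\rho)+\kappa$.
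\end{remark}

\subsection{Numerical Comparison}

Table~\ref{tab:rates} compares the thresholds with the SP bound, which random $\Fq$-linear codes attain. For square blocks, linearity over $\Fqm$ costs exactly $\rho^2$ in rate for $\rho\leq1/2$, and no positive rate remains beyond that. For $\xi=3/2$, the threshold leaves the SP bound at $\rho=\xi-1=0.5$ if there is one block, and already at $\rho_0\approx0.317$ if $\ell\to\infty$. The ratio $\xi=2$, which is used for the plots of the bounds in \cite{ott}, is the smallest one for which the SP bound is generic at every radius.

\begin{table}[ht]
\caption{Threshold rates of random linear codes, rounded}
\label{tab:rates}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clccccc}
\toprule
$\xi$&&$\rho=0.25$&$0.4$&$0.5$&$0.6$&$0.75$\\
\midrule
$1$&$\RSP$&0.563&0.360&0.250&0.160&0.063\\
&$R_\ell$, all $\ell$&0.500&0.200&0&0&0\\
\midrule
$3/2$&$\RSP$&0.625&0.440&0.333&0.240&0.125\\
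&$R_1$&0.625&0.440&0.333&0.200&0\\
&$R_\infty$&0.625&0.435&0.311&0.187&0\\
\midrule
$2$&$\RSP=R_\ell$&0.656&0.480&0.375&0.280&0.156\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{15}

\bibitem{nobrega}
R.~W. N\'obrega and B.~F. Uch\^oa-Filho, ``Multishot codes for network coding using rank-metric codes,'' in \emph{IEEE Int. Workshop on Wireless Network Coding}, 2010.

\bibitem{martinez}
U.~Mart\'inez-Pe\~nas, ``Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring,'' \emph{J. Algebra}, vol.~504, pp.~587--612, 2018.

\bibitem{byrne}
E.~Byrne, H.~Gluesing-Luerssen, and A.~Ravagnani, ``Fundamental properties of sum-rank metric codes,'' arXiv:2010.02779, 2020.

\bibitem{ott}
C.~Ott, S.~Puchinger, and M.~Bossert, ``Bounds and genericity of sum-rank-metric codes,'' arXiv:2102.02244, 2021.

\bibitem{ding}
Y.~Ding, ``On list-decodability of random rank metric codes,'' arXiv:1401.2693, 2014.

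\bibitem{gr}
V.~Guruswami and N.~Resch, ``On the list-decodability of random linear rank-metric codes,'' arXiv:1710.11516, 2017.

\bibitem{liu}
Y.~Liu, A.~Baumeister, and A.~Wachter-Zeh, ``On the list-decodability of random (linear) sum-rank metric codes,'' arXiv:2503.10234, 2025.

\bibitem{gxyz}
Z.~Guo, C.~Xing, C.~Yuan, and Z.~Zhang, ``Random Gabidulin codes achieve list decoding capacity in the rank metric,'' arXiv:2404.13230, 2024.

\bibitem{yuanzhu}
C.~Yuan and R.~Zhu, ``Random Gabidulin codes achieve list decoding capacity over arbitrary base fields,'' arXiv:2612.01276, 2026.

\bibitem{wz}
A.~Wachter-Zeh, ``Bounds on list decoding of rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7268--7277, 2013.

\bibitem{rwz}
N.~Raviv and A.~Wachter-Zeh, ``Some Gabidulin codes cannot be list decoded efficiently at any radius,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1605--1615, 2016.

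\bibitem{pr}
S.~Puchinger and J.~Rosenkilde, ``Bounds on list decoding of linearized Reed--Solomon codes,'' arXiv:2102.03079, 2021.

\bibitem{kk}
R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3579--3591, 2008.

\bibitem{glm}
V.~Guruswami, R.~Li, J.~Mosheiff, N.~Resch, S.~Silas, and M.~Wootters, ``Bounds for list-decoding and list-recovery of random linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.

\bibitem{zp}
V.~V. Zyablov and M.~S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol.~17, no.~4, pp.~29--33, 1981.

\end{thebibliography}
\end{document}
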